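# An order barrier and an exact mixed reformulation for state-constrained parabolic control problems with purely time-dependent control

Claude

*Autonomous unpublished manuscript*

We study linear-quadratic control of the heat equation by purely time-dependent controls, with pointwise state constraints on a compact subset of the domain and a Slater point. We first consider the usual discretization by the implicit Euler method and linear elements, with step sizes $k=o(h)$. For one unconstrained control with a smooth shape function, a nondegenerate contact point that moves and carries a positive multiplier density forces a control error of at least $ch$. In the limit, the discrete constraint is then active only during an explicit fraction of the true contact time.

We then remove the order barrier. For shape functions of class $C^2$ near the constraint set, we rewrite the state constraint as an equivalent mixed control-state constraint. With the same discrete state, exact evaluation of explicit heat kernel integrals, and a sufficiently fine set of constraint points, the control error becomes $O(k+h^2)$. This holds for all problems without control constraints that have a nondegenerate contact curve. It also holds for almost every pair of smooth state bounds, with time-independent convex control constraints and no condition on the active set.

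## 1 Introduction

This paper starts from Neitzel's note [17] on source term representation for parabolic problems with purely time-dependent control. There, pointwise state constraints are relaxed to mixed control-state constraints, which leads to a problem that is accessible to numerical analysis. We ask how small the discretization error can be made by passing to mixed constraints, and whether a direct discretization could do equally well.

Our model problem is

$$\min\ J(y,u)=\frac12\|y-y_d\|_{L^2(Q)}^2+\frac\nu2\|u\|^2_{L^2(0,T;\mathbb R^m)} \tag{1.1}$$

subject to

$$y_t-\Delta y=u(t)\cdot e(x)\ \text{ in } Q=(0,T)\times\Omega,\qquad y=0\ \text{ on }(0,T)\times\partial\Omega,\qquad y(0)=0, \tag{1.2}$$

and

$$y_a\le y\le y_b\ \text{ in } D:=[0,T]\times K,\qquad u(t)\in U_0\ \text{ a.e. in }(0,T). \tag{1.3}$$

Here $e=(e_1,\dots,e_m)$ are fixed shape functions, $K\subset\Omega$ is compact, and $U_0\subset\mathbb R^m$ is closed and convex. In [17] the state is constrained in all of $Q$, with $y_a<0<y_b$ on $\partial\Omega$. If the optimal state is continuous, such bounds are inactive near $\partial\Omega$, and by convexity they can be restricted to a suitable $K$.

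Error estimates for state-constrained parabolic problems are known for constraints that are pointwise in space and time [4, 5, 8] and for spatial averages [11, 12, 13]. For the implicit Euler method with linear elements, none of these bounds is better than $k^{1/2}+h$, the square root of the accuracy of the discrete state. For elliptic problems with finitely many control parameters, Merino, Neitzel and Tröltzsch [15] obtain $h|\log h|^{1/2}$, and $h^2|\log h|$ under further conditions on the active set. For ordinary differential equations with independent first-order constraints, Euler's method converges with order one [6]. Lavrentiev regularization [16] and its source term version [17, 18, 20] change the problem and thereby add an error.

Our first result, Theorem 2.7, shows that the loss in $h$ is real. It concerns one unconstrained control, a smooth shape function, a nondegenerate contact curve $\gamma$, and $k=o(h)$. If $\gamma$ moves during an interval on which the multiplier has a continuous positive density $\rho$, the control error is at least $ch$. Moreover, the local fraction of time during which the discrete constraint is active converges to

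$$\frac{e(\gamma)^2\rho}{e(\gamma)^2\rho+\nu\,\gamma'^{\top}\nabla^2(y_b-\bar y)\,\gamma'}<1,$$

although the exact constraint is active throughout. The limit is the same for all quasi-uniform meshes. This situation occurs for constant bounds, and it occurs on an open set of bounds.

Our second result removes the loss. On $D$ every state satisfies $y=Lu+\mathcal Ry$, where $L$ is an explicit convolution in time and $\mathcal R$ has a smooth kernel. Since the control depends only on time, $L$ is determined by $m$ fixed functions. We impose the equivalent mixed constraint

$$y_a\le Lu+\mathcal Ry\le y_b$$

on the usual discrete state, either on all of $K$ or on points of spacing $k+h^2$. Theorems 3.2 and 3.3 give the control error $O(k+h^2)$, without logarithmic factors, in two situations. The first is that of a nondegenerate contact curve without control constraints, so it includes every problem covered by Theorem 2.7. The second is that of almost every pair of bounds with a Slater point. In that case control constraints may be active, the shape functions may vanish at contact points, and the active set is arbitrary. To the best of our knowledge, neither the limit of the active times nor this error estimate has appeared before.

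Recovering point values from a finite element solution by a truncated fundamental solution is the extraction technique of Babuška and Miller [1]. We use it because it turns the discretization error into a smooth perturbation of the bounds. Generic regularity through almost-everywhere differentiability of convex functions is classical in finite dimensions, cf. [7]. For second derivatives in infinite dimensions, and their possible failure, see [2, 21]. We prove the version that we need.

## 2 Assumptions and limitations of the standard discretization

### 2.1 Preliminaries

**Assumption 2.1.** *The domain $\Omega\subset\mathbb R^n$, $n\le3$, is a bounded interval or a convex polygon or polyhedron. The set $K\subset\Omega$ is nonempty and compact, and $U_0\subset\mathbb R^m$ is nonempty, closed and convex. We have $T,\nu>0$, $y_d\in L^2(Q)$ and $y_a,y_b\in C^2(\bar Q)$. The function $e\in L^2(\Omega)^m$ is of class $C^2$ in an open set $\Omega'$ with $K\subset\Omega'\subset\Omega$.*

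Let $U=L^2(0,T;\mathbb R^m)$, and let $U_{\rm ad}$ be the set of controls with values in $U_0$. The norms of $L^2(\Omega)$, $U$ and $L^2(Q)$ are denoted by $\|\cdot\|$, $\|\cdot\|_I$ and $\|\cdot\|_Q$. For a measure, $\|\cdot\|$ is the total variation norm. By $\|u\|_{BV}$ we mean the total variation of the extension of $u$ by zero. Constants $C,c>0$ do not depend on the discretization.

Let $A$ be the negative Dirichlet Laplacian, with domain $H^2(\Omega)\cap H_0^1(\Omega)$. The control-to-state mapping is

$$(Su)(t)=\int_0^t\kappa(t-s)\cdot u(s)\,ds,\qquad \kappa(t):=\exp(-tA)e.$$

By maximal regularity of the adjoint equation, $S^*$ is bounded from $L^2(Q)$ to $H^1(0,T;\mathbb R^m)$.

Fix a compact neighborhood $K_1\subset\Omega'$ of $K$ and a function $\chi\in C_c^\infty(\Omega')$ that equals one near $K_1$. Let $G$ be the heat kernel of $\mathbb R^n$, extended by zero to $t\le0$. Put $\ell(t)=G(t)*(\chi e)$ for $t>0$, $\ell(0)=\chi e$, and

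$$
\begin{aligned}
(Lu)(t,x)&=\int_0^t\ell(t-s,x)\cdot u(s)\,ds,\\
(\mathcal Rz)(t,x)&=\int_Q\big[G(t-s,x-x')\Delta\chi(x')-2\nabla G(t-s,x-x')\cdot\nabla\chi(x')\big]z(s,x')\,dx'ds.
\end{aligned} \tag{2.1}
$$

**Lemma 2.2.** *Let Assumption 2.1 hold. Each derivative of $\mathcal Rz$ is bounded on $[-1,T+1]\times K_1$ by a constant times $\|z\|_Q$. On $[0,T]\times K_1$ we have*

$$Su=Lu+\mathcal RSu\qquad\text{for all }u\in U, \tag{2.2}$$

*and $\kappa$, $\partial_t\kappa$, $\nabla\kappa$, $\nabla^2\kappa$ are continuous there.*

*Proof.* The kernel $G$ is smooth on $\mathbb R\times(\mathbb R^n\setminus\{0\})$, and $\nabla\chi$ vanishes near $K_1$. This gives the first claim. For $y=Su$, the extension of $\chi y$ by zero satisfies

$$(\partial_t-\Delta)(\chi y)=\chi\,u\cdot e-2\operatorname{div}(y\nabla\chi)+y\Delta\chi\qquad\text{in }(0,T)\times\mathbb R^n,$$

and Duhamel's formula yields (2.2). The same computation gives $\kappa=\ell+\mathcal R\kappa$. Since $\chi e\in C_c^2$, the regularity of $\kappa$ follows. $\square$

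For the discretization, let $t_j=jk$ and $T=Nk$. Let $U_k$ be the space of controls with a constant value $u^j$ on each $(t_{j-1},t_j]$, and let $P_k$ be the orthogonal projection onto $U_k$. We use linear elements on quasi-uniform meshes of size $h$, with $L^2$-projection $P_h$, Ritz projection $\Pi_h$ and discrete Laplacian $A_h$. Write $\sigma=(k,h)$ and $E=(I+kA_h)^{-1}$. For $u\in U_k$, the dG(0)cG(1) state $S_\sigma u$ takes on $(t_{j-1},t_j]$ the value

$$y^j=k\sum_{i=1}^j\kappa_{j-i}\cdot u^i,\qquad\kappa_l:=E^{l+1}P_he. \tag{2.3}$$

For general $u$ we set $S_\sigma u=S_\sigma P_ku$. The standard error estimate for right-hand sides in $L^2(Q)$, see [14, Section 5], reads

$$\|Su-S_\sigma u\|_Q\le\eta\|u\|_I\quad\text{for all }u\in U,\qquad\eta=C(k+h^2). \tag{2.4}$$

### 2.2 Optimality conditions and the value function

Let $f(u)=J(Su,u)$. We write $b=(y_a,y_b)$, and $b+d=(y_a+d,y_b+d)$ for a function $d$. The optimal value of (1.1)–(1.3) is denoted by $V(b)$.

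**Assumption 2.3.** *There is a Slater point, that is, a control $\tilde u\in U_{\rm ad}$ with $y_a<S\tilde u<y_b$ on $D$.*

We collect the standard consequences of this assumption, cf. [3]. There is a unique solution $\bar u$, with state $\bar y$. There are nonnegative measures $\mu_a,\mu_b$ on $D$, supported on the respective active sets, such that $\bar u$ minimizes the Lagrangian over $U_{\rm ad}$. By strong convexity,

$$f(u)+\langle\mu_b,Su-y_b\rangle+\langle\mu_a,y_a-Su\rangle\ \ge\ V(b)+\frac\nu2\|u-\bar u\|_I^2\qquad\text{for all }u\in U_{\rm ad}. \tag{2.5}$$

With $\mu=\mu_b-\mu_a$ we have the projection formula

$$\bar u=P_{U_0}\Big(-\frac1\nu\big(S^*(\bar y-y_d)+S^\star\mu\big)\Big),\qquad (S^\star\mu)(t):=\int_{[t,T]\times K}\kappa(s-t,x)\,d\mu(s,x). \tag{2.6}$$

Inserting $\tilde u$ in (2.5) bounds $\|\mu_a\|+\|\mu_b\|$ and $\|\bar u\|_I$. Lemma 2.2 gives $\|S^\star\mu\|_{BV}\le C\|\mu\|$, so (2.6) also bounds $\|\bar u\|_{BV}$. All these bounds are uniform in a $C(D)^2$-neighborhood of $b$.

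It follows from (2.5) that, for large $M$, the function $V$ coincides near $b$ with

$$V_M(b):=\inf_{u\in U_{\rm ad}}\Big\{f(u)+M\max_D\max(0,\,Su-y_b,\,y_a-Su)\Big\}. \tag{2.7}$$

The function $V_M$ is convex and $M$-Lipschitz on all of $C(D)^2$. By (2.5), the solution depends continuously on $b$.

The next assumption is used only where we say so.

**Assumption 2.4** (nondegenerate contact curve)**.** *We have $U_0=\mathbb R^m$ and $\bar y>y_a$ on $D$. There are a Lipschitz curve $\gamma\colon[0,T]\to K$ and $c>0$ such that*

$$e(\gamma(t))\ne0,\qquad (y_b-\bar y)(t,x)\ge c\,|x-\gamma(t)|^2\qquad\text{for all }(t,x)\in D.$$

No condition is imposed on the set of times at which the constraint is active.

**Lemma 2.5.** *Let Assumptions 2.1, 2.3 and 2.4 hold. For each Lipschitz function $\varphi$ with $\varphi(0)=0$ there is $w\in U$ with $(Sw)(t,\gamma(t))=\varphi(t)$ and $\|w\|_I\le C\|\varphi'\|_\infty$. The multiplier $\mu$ is unique.*

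*Proof.* We look for $w(t)=\omega(t)e(\gamma(t))$. After differentiation the equation becomes

$$|e(\gamma(t))|^2\omega(t)+\int_0^t\big(\partial_t\kappa+\gamma'(t)\cdot\nabla\kappa\big)(t-s,\gamma(t))\cdot w(s)\,ds=\varphi'(t).$$

This is a Volterra equation of the second kind with bounded kernel, which proves the first claim. Every multiplier is supported on the graph of $\gamma$ over $(0,T]$ and satisfies $\langle\mu,Sw\rangle=-f'(\bar u)w$. Hence $\int\varphi\,d\mu$ is determined for all such $\varphi$. $\square$

### 2.3 The order barrier for moving contact points

The standard discrete problem is

$$\min_{u\in U_k\cap U_{\rm ad}}J(S_\sigma u,u)\quad\text{s.t.}\quad y_a(t_j,x)\le y^j(x)\le y_b(t_j,x)\ \text{ for }1\le j\le N\text{ and all nodes }x\in K. \tag{P$^{\rm st}_\sigma$}$$

We call an index $j$ active if some node is active at $t_j$. Let $\mathcal A_\sigma$ be the union of the intervals $(t_{j-1},t_j]$ over all active $j$.

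We begin with estimates for the discrete kernel. They use the interior estimate of Schatz and Wahlbin [19], in the form

$$\|\nabla(\varphi-\Pi_h\varphi)\|_{L^\infty(K)}\le Ch\|\varphi\|_{W^{2,\infty}(K_1)}+C\|\varphi-\Pi_h\varphi\|. \tag{2.8}$$

**Lemma 2.6.** *Let $m=1$, let $e\in\operatorname{dom}(A^p)$ for all $p$, and let $k\le h$ with $h$ small. Put $\kappa_l'=(\kappa_l-\kappa_{l-1})/k$ for $l\ge1$. Then, for $t_l\le T$,*

$$\|\kappa_l-\kappa(t_l)\|_\infty\le Ch^{1/2},\qquad\|\kappa_l'-\partial_t\kappa(t_l)\|_\infty\le\omega_l:=\frac{Ch^{1/3}}{h^2+t_l}. \tag{2.9}$$

*For $u\in U_k$, the discrete state (2.3) satisfies*

$$\|\nabla(y^j-(Su)(t_j))\|_{L^\infty(K)}\le Ch\|u\|_{BV}. \tag{2.10}$$

*Proof.* Put $\varphi_l=(I+kA)^{-l-1}e$ and $\vartheta_l=\kappa_l-\Pi_h\varphi_l$ for $l\ge-1$. Spectral calculus gives $\|A^p(\varphi_l-\kappa(t))\|\le C_pk$ for $|t-t_l|\le k$ and every $p$. From $A_h\Pi_h=P_hA$ we obtain

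$$\vartheta_l=E\big(\vartheta_{l-1}-k(P_h-\Pi_h)A\varphi_l\big),\qquad\vartheta_{-1}=(P_h-\Pi_h)e.$$

Thus $\vartheta_l=\sum_{i=0}^lE^{l-i+1}w_i$, where $\|w_0\|\le Ch^2$ and $\|w_i\|\le Ckh^2$ for $i\ge1$. We have $\|A_hE^l\|\le C/(h^2+t_l)$ and $kA_h\sum_{i=1}^lE^i=I-E^l$. Therefore

$$\|\vartheta_l\|\le Ch^2,\qquad\|A_h\vartheta_l\|\le\frac{Ch^2|\log h|}{h^2+t_l},\qquad\Big\|A_h\,k\sum_{i=0}^l\vartheta_i\Big\|\le Ch^2. \tag{2.11}$$

Now $\kappa_l'=-A_h\kappa_l=-P_hA\varphi_l-A_h\vartheta_l$. For $n\le3$ we have the inverse estimate $\|v_h\|_\infty\le Ch^{-3/2}\|v_h\|$, and both $P_h\varphi$ and $\Pi_h\varphi$ approximate $\varphi$ uniformly within $Ch^{1/2}\|A\varphi\|$. This proves (2.9).

Since $v_h=\Pi_hA^{-1}A_hv_h$, we also have $\|\nabla v_h\|_\infty\le Ch^{-1}\|v_h\|_\infty\le Ch^{-1}\|A_hv_h\|$. Write $\kappa_i=\varphi_i+(\Pi_h-I)\varphi_i+\vartheta_i$. Interior elliptic regularity, (2.8) and the last bound in (2.11) give

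$$\Big\|\nabla\Big(k\sum_{i=0}^{l-1}\kappa_i-\int_0^{t_l}\kappa\,dt\Big)\Big\|_{L^\infty(K)}\le Ch.$$

This is (2.10) for a unit step. The general case follows by writing $u$ as a sum of steps. $\square$

**Theorem 2.7.** *Let Assumptions 2.1, 2.3 and 2.4 hold with $m=1$. Let $e\in\operatorname{dom}(A^p)$ for all $p$, let $y_d\in C([0,T];L^2(\Omega))$, and let $K$ be the closure of its interior. Suppose that over an open interval $I_0\subset(0,T)$ the curve $\gamma$ lies in the interior of $K$ and $\mu=\rho(t)\,dt\otimes\delta_{\gamma(t)}$, with $\rho$ continuous and positive. Then $\gamma\in C^1(I_0)$.*

*Suppose further that $\gamma'\neq0$ on $I_0$, and put*

$$\alpha=\frac{e(\gamma)^2\rho}{\nu}>0,\qquad a=\gamma'^{\top}\,\nabla^2(y_b-\bar y)(t,\gamma)\,\gamma'>0.$$

*Then, along every sequence with $h\to0$ and $k/h\to0$, the solutions $u_\sigma$ of $(\mathrm P_\sigma^{\rm st})$ satisfy*

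$$\mathbf 1_{\mathcal A_\sigma}\ \overset{*}{\rightharpoonup}\ \frac{\alpha}{\alpha+a}\quad\text{in }L^\infty(I_0),\qquad\liminf\ \frac{\|\bar u-u_\sigma\|_I}{h}>0.$$

*Proof.* Changing the signs of $e$ and $u$ if necessary, we assume $e(\gamma)>0$.

*Step 1: the exact solution.* Let $\lambda=(\bar y-y_d)\,dx\,dt+\mu$. Differentiating (2.6) and the state, we find on $I_0$ that

$$
\begin{aligned}
\nu\bar u'(t)&=\big((\bar y-y_d)(t),e\big)+\rho(t)e(\gamma(t))+\int_{(t,T]\times\Omega}\partial_t\kappa(s-t,x)\,d\lambda(s,x),\\
\bar y_{tt}(t)&=e\,\bar u'(t)+\partial_t\kappa(0)\,\bar u(t)+\int_0^t\partial_t^2\kappa(t-s)\,\bar u(s)\,ds.
\end{aligned} \tag{2.12}
$$

So $\bar u\in C^1(I_0)$, and $g=\bar y-y_b$ is $C^2$ near the graph of $\gamma$ over $I_0$. On this graph $g_t=0$, $\nabla g=0$, and $\nabla^2g$ is negative definite. The implicit function theorem gives $\gamma\in C^1(I_0)$. Differentiating $g_t=0$ and $\nabla g=0$ along the graph gives $g_{tt}(t,\gamma(t))=-a(t)$.

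*Step 2: convergence.* By (2.9), the discrete and exact states of controls bounded in $U$ differ uniformly by $o(1)$. Hence $P_k\tilde u$ is a discrete Slater point with a uniform margin, and $u_\sigma$ and the discrete multipliers are bounded. The nodes become dense in $K$, so $Su_\sigma$ violates (1.3) by $o(1)$. For each $\varepsilon\in(0,1)$ the control $P_k((1-\varepsilon)\bar u+\varepsilon\tilde u)$ is eventually feasible, so $\limsup f(u_\sigma)\le V(b)$.

Now (2.5) gives $u_\sigma\to\bar u$ in $U$, and the states converge uniformly. The lower bound is thus eventually inactive, and every node active at $t_j$ lies within $o(1)$ of $\gamma(t_j)$. Write the discrete multiplier as $\mu_\sigma=k\sum_j\delta_{t_j}\otimes\mu^j$ with $\mu^j\ge0$. Its weak-* limit points are multipliers for $\bar u$. By Lemma 2.5, $\mu_\sigma\overset{*}{\rightharpoonup}\mu$.

*Step 3: uniform bounds.* The argument is in the spirit of Hager's Lipschitz estimate [9]. Let $y_d^j$ be the mean of $y_d$ over $(t_{j-1},t_j]$, and let $\lambda^j=(y^j-y_d^j)\,dx+\mu^j$. The discrete gradient equation is

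$$\nu u^j+k\sum_{i\ge j}\langle\lambda^i,\kappa_{i-j}\rangle=0.$$

Put $u^0=0$ and $p^j=(u^{j+1}-u^j)/k$, and let $\partial_k^2$ be the central second difference quotient. For $0<j<N$ we obtain

$$\nu p^j=\langle\lambda^j,\kappa_0\rangle+k\sum_{i>j}\langle\lambda^i,\kappa'_{i-j}\rangle,\qquad\partial_k^2y^j=\kappa_0\,p^j+k\sum_{0\le i<j}\kappa'_{j-i}\,p^i. \tag{2.13}$$

Let $s^j=|p^j|+\|\mu^j\|$, with $p^N=0$ and $\mu^0=0$. We have $k\sum_{l\ge1}\omega_l\to0$, and $k|p^0|=|u^1|\le C$. Summing the first identity in (2.13) therefore gives $k\sum_js^j\le C$. In particular, $\|u_\sigma\|_{BV}\le C$.

Replacing $\kappa_l'$ by $\partial_t\kappa(t_l)$ changes the two sums in (2.13) by at most $C\Lambda^j$, where

$$\Lambda^j=k\sum_{i\ne j}\omega_{|i-j|}(1+s^i).$$

After this replacement both sums are bounded. If a node $x$ is active at $t_j$, then $\partial_k^2(y^j-y_b(t_j))(x)\le0$ and $\kappa_0(x)\ge c$. The second identity gives $p^j\le C(1+\Lambda^j)$, and the first then gives $\|\mu^j\|\le C(1+\Lambda^j)$. The latter bound is trivial for inactive $j$. Using the first identity once more, we obtain

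$$s^j\le C(1+\Lambda^j)\qquad\text{for }0<j<N.$$

Let $\tau_j=\min(t_j,T-t_j)$ and $W=\max_j\tau_j(1+s^j)$. Splitting $\Lambda^j$ according to whether $|t_i-t_j|\le\tau_j/2$ yields

$$\tau_j\Lambda^j\le4Wk\sum_{l\ge1}\omega_l+Ch^{1/3}=o(1)(W+1).$$

Hence $W\le C$. On compact subintervals of $(0,T)$ it follows that $s^j\le C$, and that $\Lambda^j\to0$ and $u_\sigma\to\bar u$ uniformly.

*Step 4: two local identities.* It suffices to prove the assertions on an arbitrary compact interval $I_1\subset I_0$ on which $\gamma$ is injective. From now on $t_j\in I_1$.

The first sum in (2.13) converges uniformly to the integral in the first line of (2.12). Indeed, the measures converge weakly-*, and by Step 3 they do not concentrate in time near $I_1$. After the replacement of $\kappa_l'$ and summation by parts, the second sum converges uniformly to the last two terms in the second line of (2.12). Put

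$$z^j=e(\gamma(t_j))\big(p^j-\bar u'(t_j)\big),\qquad g^j=y^j-y_b(t_j).$$

Subtracting (2.12) from (2.13) gives, uniformly in $j$,

$$z^j=\frac{e(\gamma(t_j))^2}{\nu}\|\mu^j\|-\alpha(t_j)+o(1),\qquad\partial_k^2g^j(x)=z^j-a(t_j)+o(1), \tag{2.14}$$

where the second identity holds for $|x-\gamma(t_j)|=o(1)$. Consequently

$$z^j=-\alpha(t_j)+o(1)\ \text{ for inactive }j,\qquad z^j\le a(t_j)+o(1)\ \text{ for all }j. \tag{2.15}$$

*Step 5: at most $C/h$ nodes become active during $I_1$.* Let $\hat g=Su_\sigma-y_b$. Then $\hat g\to g$ uniformly, together with two spatial derivatives. On a ball of fixed radius about $\gamma(t)$, the function $\hat g(t,\cdot)$ is therefore uniformly concave, and its maximizer $\gamma_\sigma(t)$ tends to $\gamma(t)$ uniformly. The curves $\gamma_\sigma$ are uniformly Lipschitz, because $\partial_t\nabla\hat g$ is bounded.

Let $x$ be active at $t_j$, and let $x'$ be a node within distance $h$ of $x_*=\gamma_\sigma(t_j)$. From $g^j(x)=0\ge g^j(x')$ and (2.10) we obtain

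$$c|x-x_*|^2\le\hat g(t_j,x_*)-\hat g(t_j,x)\le Ch^2+Ch|x-x'|.$$

Thus $|x-x_*|\le Ch$. By quasi-uniformity, a tube of radius $Ch$ about a curve of bounded length contains at most $C/h$ nodes.

*Step 6: the active fraction.* For each of these nodes $x$, let $[j_-,j_+]$ be the range between the first and the last index in $I_1$ at which it is active. Since $\gamma$ is injective, $|x-\gamma(t_j)|=o(1)$ throughout this range. The sequence $g^j(x)$ is nonpositive and vanishes at $j_\pm$, so telescoping gives

$$\sum_{j_-<j<j_+}\partial_k^2g^j(x)\ge0.$$

Together with (2.14) and (2.15), this implies

$$k\sum_{j_-\le j\le j_+}|a(t_j)-z^j|\le o(1)\,(t_{j_+}-t_{j_-})+Ck.$$

Let $\mathcal B$ be the union of these ranges. Choose a subfamily with the same union that covers each index at most twice. Summation and Step 5 give

$$k\sum_{j\in\mathcal B}|a(t_j)-z^j|\le o(1)+Ck/h\to0.$$

All active indices belong to $\mathcal B$. By (2.15), the inactive indices in $\mathcal B$ occupy time $o(1)$. The step function $z$ with values $z^j$ therefore satisfies

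$$z-\big((a+\alpha)\mathbf 1_{\mathcal A_\sigma}-\alpha\big)\to0\qquad\text{in }L^1(I_1).$$

On the other hand $z\overset{*}{\rightharpoonup}0$, because the $p^j$ are bounded and $u_\sigma\to\bar u$. This proves the first assertion.

*Step 7: the lower bound.* The indices outside $\mathcal B$ occupy a time that tends to $\int_{I_1}a/(\alpha+a)\,dt>0$. They form at most $C/h$ blocks of consecutive indices. By (2.15), $u^j-\bar u(t_j)$ decreases by at least $ck$ at each step of such a block. A block of $r$ indices thus contributes at least $c(kr)^3$ to $k\sum_j|u^j-\bar u(t_j)|^2$. By Hölder's inequality the whole sum is at least $ch^2$. Since $\bar u$ is Lipschitz near $I_1$, we conclude that $\|u_\sigma-\bar u\|_I\ge ch-Ck$. $\square$

## 3 The reformulated problem

### 3.1 Problem formulation

By (2.2), the state constraint in (1.3) is equivalent to

$$y_a\le Lu+\mathcal Ry\le y_b\qquad\text{in }D. \tag{3.1}$$

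This is a mixed control-state constraint without a regularization parameter. Unlike in [17], its multiplier remains a measure, but the measure no longer enters the adjoint equation. Indeed,

$$S^\star\mu=L^*\mu+S^*v,\qquad v=\mathcal R^*\mu\in C^\infty(\bar Q).$$

Up to the explicit term $L^*\mu$, this is a source term representation with a smooth source.

Let $K_\sigma\subset K$ be a closed set such that every $x\in K$ is a convex combination of points of $K_\sigma$ within distance $\delta$ of $x$. One may take $K_\sigma=K$ and $\delta=0$. If $K$ is a polytope, one may take the vertices of a triangulation of $K$ of size $\delta$. The discrete problem is

$$\min_{u\in U_k\cap U_{\rm ad}}f_\sigma(u):=J(S_\sigma u,u)\quad\text{s.t.}\quad y_a\le Lu+\mathcal RS_\sigma u\le y_b\ \text{ on }\{t_1,\dots,t_N\}\times K_\sigma. \tag{P$_\sigma$}$$

It has the same unknowns and the same discrete state equation as $(\mathrm P^{\rm st}_\sigma)$. The explicit integrals in (2.1) are assumed to be evaluated exactly. By (2.2),

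$$Lu+\mathcal RS_\sigma u=Su-\mathcal R(S-S_\sigma)u, \tag{3.2}$$

so the error in the constraint lies in the range of $\mathcal R$. We only need to control the value function in these smooth directions.

**Definition 3.1.** A pair $b$ of bounds is *stable* if it admits a Slater point and there is $C>0$ such that

$$V(b+\mathcal Rz)+V(b-\mathcal Rz)-2V(b)\le C\|z\|_Q^2\qquad\text{whenever }\|z\|_Q\le1/C.$$

### 3.2 Error estimates and stability of the bounds

**Theorem 3.2.** *Let Assumptions 2.1 and 2.3 hold, and let $k,h,\delta$ be sufficiently small. Then $(\mathrm P_\sigma)$ has a unique solution $\bar u_\sigma$. With $\eta$ from (2.4), it satisfies*

$$\|\bar u-\bar u_\sigma\|_I\le C(k+\delta+\eta^{1/2}).$$

*If $b$ is stable, then $\eta^{1/2}$ can be replaced by $\eta$. In particular, for stable $b$ and $\delta\le k+h^2$,*

$$\|\bar u-\bar u_\sigma\|_I+\|\bar y-S_\sigma\bar u_\sigma\|_Q\le C(k+h^2). \tag{3.3}$$

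*No coupling between $k$ and $h$ is required.*

*Proof.* Put $\varepsilon=k+\delta+\eta$. By (3.2), $P_k\tilde u$ is a Slater point of $(\mathrm P_\sigma)$ with a uniform margin. Hence $\bar u_\sigma$ exists, is unique and is bounded in $U$, and there are uniformly bounded multipliers $\mu_{\sigma,a},\mu_{\sigma,b}$. Set

$$z=(S-S_\sigma)\bar u_\sigma,\qquad d=\mathcal Rz.$$

Then $\|z\|_Q\le C\eta$, and $d$ is bounded by $C\eta$ in $C^2$. Let $\hat u$ solve the continuous problem with bounds $b+d$. By Section 2.2, $\|\hat u\|_{BV}\le C$. Inequality (2.5) gives

$$\frac\nu2\|\hat u-\bar u\|_I^2\le\beta:=V(b+d)-V(b)+\langle\mu,d\rangle. \tag{3.4}$$

Since $V$ is locally Lipschitz, $\beta\le C\eta$. The expression corresponding to $\beta$ with $-d$ in place of $d$ is also nonnegative. Adding the two shows that $\beta\le C\eta^2$ if $b$ is stable. It therefore suffices to prove

$$\|\bar u-\bar u_\sigma\|_I\le C(\varepsilon+\beta^{1/2}). \tag{3.5}$$

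*Step 1: $\bar u_\sigma$ is almost feasible for $b+d$.* Let $\mu_\sigma=\mu_{\sigma,b}-\mu_{\sigma,a}$. By (3.2), the discrete projection formula is $\bar u_\sigma=P_{U_0}(-(q+r)/\nu)$, where

$$q=P_k\big(S^*(S_\sigma\bar u_\sigma-y_d)+S^\star\mu_\sigma\big),\qquad r=P_k(S_\sigma-S)^*\big(S_\sigma\bar u_\sigma-y_d+\mathcal R^*\mu_\sigma\big).$$

Averaging does not increase the variation, so $\|q\|_{BV}\le C$. Since $r\in U_k$ and $\|r\|_I\le C\eta$, we have $\|r\|_{BV}\le C\eta/k$. Thus $\|\bar u_\sigma\|_{BV}\le C(1+\eta/k)$.

Inside each time step, and for $x\in K_1$,

$$|\partial_t^2(S\bar u_\sigma)(t,x)|=\Big|\int_{[0,t)}\partial_t\kappa(t-s,x)\cdot d\bar u_\sigma(s)\Big|\le C(1+\eta/k).$$

The second spatial derivatives of $S\bar u_\sigma$ are bounded on $K_1$ by Lemma 2.2. By (3.2), we have $y_a+d\le S\bar u_\sigma\le y_b+d$ at the constraint points. The same holds at $t=0$, where $d=0$. Linear interpolation in time and space shows that these inequalities hold on all of $D$ up to an error $C(k^2+k\eta+\delta^2)\le C\varepsilon^2$. Inserting $\bar u_\sigma$ in (2.5) yields

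$$\frac\nu2\|\bar u_\sigma-\bar u\|_I^2\le\beta+f(\bar u_\sigma)-f(\hat u)+C\varepsilon^2. \tag{3.6}$$

*Step 2: $P_k\hat u$ is almost feasible for $(\mathrm P_\sigma)$.* By (3.2),

$$LP_k\hat u+\mathcal RS_\sigma P_k\hat u=(S\hat u-d)+S(P_k\hat u-\hat u)-\mathcal R(S-S_\sigma)P_k(\hat u-\bar u_\sigma).$$

The first term on the right lies between $y_a$ and $y_b$. The last is bounded by $C\eta\|\hat u-\bar u_\sigma\|_I$. For the middle term, note that $P_k\hat u-\hat u$ has mean zero on each time step and that $\kappa$ is Lipschitz in time. At the time nodes we therefore have

$$|S(P_k\hat u-\hat u)(t_j,x)|\le Ck\|P_k\hat u-\hat u\|_{L^1(0,T)}\le Ck^2\|\hat u\|_{BV}.$$

We insert $P_k\hat u$ in the discrete analogue of (2.5) and use the bound on the multipliers. Since $f_\sigma(P_k\hat u)\le f_\sigma(\hat u)$, this gives

$$f_\sigma(\bar u_\sigma)\le f_\sigma(\hat u)+Ck^2+C\eta\|\hat u-\bar u_\sigma\|_I.$$

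By (2.4), the derivative of $f-f_\sigma$ is bounded by $C\eta$ on bounded subsets of $U$. Hence

$$f(\bar u_\sigma)-f(\hat u)\le Ck^2+C\eta\|\hat u-\bar u_\sigma\|_I. \tag{3.7}$$

Combining (3.4), (3.6) and (3.7), we obtain

$$\frac\nu2\|\bar u_\sigma-\bar u\|_I^2\le\beta+C\varepsilon^2+C\eta\big(\|\bar u_\sigma-\bar u\|_I+\beta^{1/2}\big).$$

Young's inequality gives (3.5). The estimate for the state follows from (2.4). $\square$

It remains to identify stable bounds. Following [10], a Borel subset of a complete metric linear space is called *shy* if all its translates are null sets for one compactly supported probability measure. In finite dimensions the shy Borel sets are exactly those of Lebesgue measure zero. By "almost every" we mean outside a shy set.

**Theorem 3.3.** *Let Assumption 2.1 hold.*

*(a) Under Assumptions 2.3 and 2.4, the pair $b$ is stable.*

*(b) There is a random function $\xi$, whose law has compact support in $C^\infty(\bar Q)$, with the following property. For every $b$ and every $\tau>0$, almost surely $b+\tau\xi$ is stable or has no Slater point.*

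*Consequently, for $2\le q\le\infty$, estimate (3.3) holds for almost every pair in $C^q(\bar Q)^2$ that admits a Slater point. The exceptional set does not depend on the discretization.*

*Proof.* (a) Let $d=\mathcal Rz$, so that $d(0,\cdot)=0$. Lemma 2.5 provides $w$ with $\|w\|_I\le C\|z\|_Q$ and $Sw=d$ on the graph of $\gamma$. By Lemma 2.2, $|Sw-d|\le C\|z\|_Q|x-\gamma(t)|$ on $D$. Hence

$$S(\bar u\pm w)-(y_b\pm d)\le-c|x-\gamma(t)|^2+C\|z\|_Q|x-\gamma(t)|\le C\|z\|_Q^2.$$

The lower bounds remain inactive for small $z$. By (2.7), $V(b\pm d)\le f(\bar u\pm w)+C\|z\|_Q^2$. We add these two inequalities and use $f(\bar u+w)+f(\bar u-w)-2f(\bar u)\le C\|w\|_I^2$.

(b) Multiply $\mathcal Rz$ by a fixed smooth cutoff that equals one on $D$ and is supported in the interior of $[-1,T+1]\times K_1$. Expand the product in a real Fourier series on a large cube. Let $\phi_1,\phi_2,\dots$ be the trigonometric functions, ordered by frequency and normalized by $\|\phi_j\|_\infty=1$. Lemma 2.2 gives

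$$\mathcal Rz=\sum_jc_j(z)\phi_j\ \text{ on }D,\qquad|c_j(z)|\le a_j\|z\|_Q,$$

where $a_j>0$ decays faster than every power of $j$. Define $\xi=\sum_ja_j\zeta_j\phi_j$, with independent $\zeta_j$ distributed uniformly on $[-1,1]$. Its law has compact support in $C^\infty(\bar Q)$.

Fix $M\in\mathbb N$. Write $b'=b+\tau\xi$ and

$$\Psi(d)=V_M(b'+d)+V_M(b'-d)-2V_M(b'),\qquad X_j=\sup_{r>0}r^{-2}\,\Psi(r\phi_j).$$

Freeze all $\zeta_i$ with $i\ne j$. As a function $F(s)$ of $s=\tau a_j\zeta_j$, the value $V_M(b')$ is convex and $M$-Lipschitz on $\mathbb R$. So $F''$ is a nonnegative measure of mass at most $2M$, and

$$F(s+r)+F(s-r)-2F(s)\le r\,F''([s-r,s+r]).$$

Thus $X_j$ is at most twice the Hardy–Littlewood maximal function of $F''$ at $s$. The weak type inequality and Fubini's theorem give

$$\mathbb P(X_j>\theta)\le\frac{CM}{\tau a_j\theta}\qquad\text{for all }\theta>0.$$

In particular, each $X_j$ is almost surely finite. Take $\theta=j^2/a_j$. By the Borel–Cantelli lemma, there is almost surely a finite $C_\xi$ with $X_j\le C_\xi\,j^2/a_j$ for all $j$.

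The functional $\Psi$ is even, convex and continuous on $C(D)$, and $\Psi(0)=0$. Jensen's inequality with the weights $\pi_j=6/(\pi^2j^2)$ yields, simultaneously for all $z$,

$$\Psi(\mathcal Rz)\le\sum_j\pi_j\,\Psi\Big(\frac{c_j(z)}{\pi_j}\phi_j\Big)\le\sum_j\frac{X_j\,c_j(z)^2}{\pi_j}\le2C_\xi\Big(\sum_jj^4a_j\Big)\|z\|_Q^2.$$

Almost surely such a bound holds for every $M\in\mathbb N$. If $b'$ has a Slater point, then $V=V_M$ near $b'$ for some $M$, and so $b'$ is stable.

Finally, the pairs with a Slater point form an open set. The function $V$ is continuous on this set and lower semicontinuous everywhere, so the stable pairs form a countable union of relatively closed subsets. The unstable pairs with a Slater point therefore form a Borel set. By (b), all its translates are null sets for the law of $(\xi,\xi)$. $\square$

### 3.3 Further aspects

Under the hypotheses of Theorem 2.7 and with $k\sim h^2$, the standard scheme has an error of at least $ch$. The scheme $(\mathrm P_\sigma)$ with $\delta\le h^2$ has an error of at most $Ch^2$. We give two examples that satisfy these hypotheses. In both, $I_0$ is an open interval with $\bar I_0\subset(0,T)$, and $\rho\in C([0,T])$ is positive on $I_0$ and zero elsewhere.

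**Example 3.4** (constant bounds)**.** Let $\Omega=(0,\pi)$, $K=[\pi/4,3\pi/4]$ and $y_b=-y_a=1$. Let $e=\sin x+\epsilon\sin2x$ with a small $\epsilon>0$. The zero control is a Slater point. Every state has the form $y=Ye+\epsilon Z\sin2x$, where

$$Y'+Y=u,\qquad Z'+4Z=-3Y,\qquad Y(0)=Z(0)=0.$$

The upper bound is equivalent to

$$Y\le F(Z):=\min_{x\in K}\frac{1-\epsilon Z\sin2x}{e(x)}.$$

For $|Z|\le2$ the quotient is uniformly convex in $x$, and its mixed derivative does not vanish. It therefore has a smooth interior minimizer $X(Z)$ with $X'\ne0$. Moreover, $F=1+O(\epsilon)$ in $C^1$.

Choose $\zeta\in C_c^\infty(0,T)$ with $0\le\zeta\le1$ and $\zeta=1$ on $I_0$. Define $\bar u$ through $Y=\zeta F(Z)$, and put $\gamma=X(Z)$. The function $Z$ stays in $(Z_*,0]$, where $Z_*$ is the zero of $4Z+3F(Z)$. Hence $Z'<0$ and $\gamma'\ne0$ on $I_0$.

Let $\mu=\rho\,dt\otimes\delta_\gamma$. The function $\nu\bar u+S^\star\mu$ is $C^1$ and vanishes at $T$. Since

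$$S^*(\varphi\sin x)(t)=\frac\pi2\int_t^T\exp(t-s)\varphi(s)\,ds,$$

there is a continuous $\varphi$ such that (2.6) holds with $y_d=\bar y-\varphi\sin x$. So $\bar u$ is optimal, and Theorem 2.7 applies.

If $K$ is a union of elements, the nodal constraints in this example imply the constraints on all of $K$. Checking the finite element state at more points therefore does not remove the barrier.

**Example 3.5** (an open set of bounds)**.** Let $e>0$ be the normalized first eigenfunction of $A$, with eigenvalue $\lambda_1$. Let $K$ be a closed ball, and let $\gamma$ move with constant nonzero velocity in its interior. Choose a smooth $\Phi\ge0$ with $\Phi(0)>0$ and $\Phi=0$ on $I_0$. Set

$$y_a=-1,\qquad y_b=e(x)\big(\Phi(t)+|x-\gamma(t)|^2\big)\ \text{ on }D,\qquad y_d=\rho(t)\,e(\gamma(t))\,e(x).$$

A small negative constant is a Slater point. The control $\bar u=0$ is optimal, with multiplier $\rho\,dt\otimes\delta_\gamma$.

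Now perturb the bounds slightly in $C^2(\bar Q)$. The function $y_b/e$ remains uniformly convex in $x$. Its minimizer $\tilde\gamma$ is $C^1$-close to $\gamma$, and its minimum $\tilde\Phi$ is $C^2$-close to $\Phi$. The optimal state is $Ye$, where $Y\le\tilde\Phi$ and $Y$ is uniformly small. So Assumption 2.4 persists. The time marginal $\tilde\mu$ of the multiplier satisfies

$$\nu(\tilde\Phi-Y)''+e(\tilde\gamma)\tilde\mu=\nu\tilde\Phi''-(1+\nu\lambda_1^2)Y+\rho\,e(\gamma).$$

The right-hand side is continuous, and it is at least $c>0$ on a fixed compact interval $I_1\subset I_0$. If $\tilde\Phi-Y$ is positive at a point of $I_1$, it must therefore grow at least quadratically from that point to one end of $I_1$. Being uniformly small, it vanishes on the middle half of $I_1$. There $\tilde\mu$ has a continuous positive density, and Theorem 2.7 applies.

Thus the standard scheme does not satisfy (3.3), even for almost every pair of bounds.

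The proof of Theorem 3.2 uses only linearity, the identity $S_\sigma=S_\sigma P_k$, and the inequality in (2.4). It therefore applies to any other discretization with these properties and small $\eta$.

The results have some limits. Theorem 3.3(b) says nothing about an individual pair of bounds, and the constant in (3.3) depends on the pair. For unstable pairs we obtain only $k^{1/2}+h$, and we do not know whether $(\mathrm P_\sigma)$ actually converges that slowly for some of them. We make no claim about computational cost, since $(\mathrm P_\sigma)$ requires the integrals (2.1) on a set finer than the finite element mesh.

## 4 The elliptic problem with finitely many control parameters

We close with the semi-infinite problem

$$\min_{u\in U_0}\ \frac12\|y-y_d\|^2+\frac\nu2|u|^2\quad\text{s.t.}\quad-\Delta y=u\cdot e,\quad y\in H_0^1(\Omega),\quad y_a\le y\le y_b\ \text{ in }K. \tag{4.1}$$

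Let $\Omega$, $K$ and $U_0$ be as in Assumption 2.1. Let $e\in L^2(\Omega)^m$, $y_d\in L^2(\Omega)$ and $y_a,y_b\in C(\bar\Omega)$. Let $G$ now be the fundamental solution of $-\Delta$, and let $\chi\in C_c^\infty(\Omega)$ equal one near $K$. Put

$$Lu=u\cdot G*(\chi e),\qquad\mathcal Rz=G*\big(z\Delta\chi-2\operatorname{div}(z\nabla\chi)\big).$$

As before, $y=Lu+\mathcal Ry$ on $K$, and every derivative of $\mathcal Rz$ is bounded near $K$ by a constant times $\|z\|$. Let $\bar u_h$ solve (4.1) with $y$ replaced by its linear finite element approximation $y_h$, and with the constraint

$$y_a\le Lu+\mathcal Ry_h\le y_b\qquad\text{on all of }K.$$

Stability is defined as in Definition 3.1.

**Corollary 4.1.** *If $b$ is stable, then $|\bar u-\bar u_h|\le Ch^2$ for small $h$. For $0\le q\le\infty$, almost every pair in $C^q(\bar\Omega)^2$ that admits a Slater point is stable.*

*Proof.* Repeat the proof of Theorem 3.2 with $\eta=Ch^2$, $k=\delta=0$ and $P_k=I$. The variation and interpolation estimates are then not needed. The proof of Theorem 3.3(b) applies with the time variable omitted. $\square$

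A Slater point alone does not imply stability. Let $\Omega=(-2,2)$, $K=[-1,1]$, $U_0=\mathbb R^2$, $\nu=1$, $y_a=-1$ and $y_b=0$. Choose smooth shape functions such that $y=u_1+u_2x^2$ on $K$, and choose $y_d$ such that $\nabla f(0)=(-1,0)$. Then $V(b)=f(0)$.

For $z=\pm\epsilon x$ we have $\mathcal Rz=z$ on $K$, because $z$ is harmonic. Testing the perturbed upper bound at $x=\mp\epsilon^{1/3}$ shows that every feasible $u$ satisfies

$$f(u)-f(0)\ge-u_1+\tfrac12u_2^2\ge\epsilon^{4/3}-|u_2|\epsilon^{2/3}+\tfrac12u_2^2\ge\tfrac12\epsilon^{4/3}.$$

The second difference of $V$ is therefore at least $\epsilon^{4/3}$, and this pair of bounds is not stable.
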